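\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\title{Score Centering under Training--Inference Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning for language models, the engine that samples responses only approximates the learner, and its error changes at every refresh. Sequence-level importance sampling corrects this error at a cost exponential in $H\delta^2$, where $H$ is the horizon and $\delta^2$ bounds the per-token $\chi^2$ divergence. Token-level methods such as score centering (SC) avoid that variance. We show that in the worst case they pay the same exponential in training time. For natural-gradient SC with exact values, the number of iterations needed to come within a constant of the optimal reward is $\exp(\widetilde\Theta(H\delta^2))$, where the tilde hides a factor $\log(1/\delta)$. The upper bound has no error floor, although the sampler may remain biased forever, and it is polynomial when $H\delta^2=O(1)$. The lower bound uses two actions and a uniform initial policy. It holds for every schedule of steps at most one, and clipping is never active. For a constant step $\eta$ of any size, the worst-case height of the exponentially long plateau is $\Theta(\min\{1,H^2\delta^2/\eta\})$. Deterministic tasks with binary rewards are immune to mismatch under SC, but a KL penalty toward the sampler makes even these tasks exponentially slow.
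\end{abstract}

\section{Introduction}\label{sec:intro}
Language models are trained on responses that they did not quite generate. The sampler runs different kernels from the learner, often at lower precision, so the two assign different probabilities to the same token even when their weights agree \citep{yao2025}. Each discrepancy is small, but a response contains thousands of them. With a divergence of order $\delta^2$ at each of $H$ tokens, the divergence between whole responses can be of order $H\delta^2$. Importance sampling (IS) needs a sample size exponential in this divergence \citep{chatterjee2018}.

Practical methods therefore correct one token at a time. Score centering (SC) subtracts the sampler's mean score, which removes the drift caused by a reward baseline \citep{marek2026}. Token-level IS reweights the current token. Neither method corrects the rest of the response, so both judge a token by what the sampler does next. \citet{bai2026} identify this dependence as the remaining weakness of SC and propose Regularized Score Centering (RSC), which adds a KL penalty toward the sampler. Numerical mismatch is one of their two motivations, but their theorems set the sampler equal to the learner at each refresh. This leaves open whether token-level methods converge when that equality never holds, and at what cost.

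We determine this cost for natural-gradient updates with exact values. The answer is governed by the same quantity as the cost of IS. When $H\delta^2\le1/18$, every update improves the learner at every history. For larger $H\delta^2$, the learner still converges to an optimal policy, within a number of iterations proportional to $\exp(O(H\delta^2\log(1/\delta)))$ times a polynomial (Theorem~\ref{thm:upper}). Conversely, there is a task on which it makes no progress for $\exp(\Omega(H\delta^2))$ iterations (Theorem~\ref{thm:lower}). In a discounted version with $O(1/\delta)$ states, it never makes progress.

The failure is a resonance. A small fluctuation in the value of the last token can be amplified by a factor $1+\Omega(\delta^2)$ at each earlier token. Near the start of the response the sampler's advantages are then substantial, but they cancel across refreshes. Lowering the learning rate only averages them more accurately. The remedy is to move \emph{further} between refreshes, and we determine how far up to a constant factor (Theorem~\ref{thm:plateau}).

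Finally, we consider the setting analyzed by \citet{bai2026}, with deterministic transitions and binary rewards. There the cost of mismatch for SC is only logarithmic (Proposition~\ref{prop:math}). The penalty in RSC destroys this robustness, because it copies the sampler's error into the learner (Proposition~\ref{prop:rsc}).

\section{Related Work}\label{sec:related}
\textbf{Score centering and numerical mismatch.} The closest work is \citet{bai2026}, who prove horizon-independent bounds on the number of refreshes for RSC with an exact sampler. \citet{zhang2026} also anchors a token-level KL penalty at the sampler. \citet{marek2026} describe how a pull toward a biased sampler accumulates across weight updates, and \citet{aghajohari2026} observe that SC with such a penalty collapses under weight noise. Proposition~\ref{prop:rsc} quantifies their mechanism. \citet{liu2026} find empirically that a lower learning rate rescues SC from stale data, whereas our lower bound shows that it need not help against numerical error. Trust region bounds control the error of one token-level surrogate \citep{li2025}. They do not decide whether repeated updates converge.

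\textbf{Policy optimization with inexact values.} On-policy natural policy gradient \citep{kakade2001} converges at a dimension-free rate \citep{agarwal2021}, and we reuse the per-state regret argument of that analysis and of \citet{evendar2009}. Analyses with inexact values give an error floor proportional to the evaluation error \citep{xiao2022}. We remove the floor by using the fact that our errors are themselves values of nearby policies. Exponential lower bounds are known for softmax policy gradient without preconditioning \citep{li2023}, and oscillation is a familiar failure of approximate policy iteration \citep{bertsekas2011}. Our construction has neither a conditioning problem nor an approximation architecture. The mismatch model resembles the sources of \citet{santha1986}, and the amplifier is a discrete analogue of parametric resonance.

\section{Methodology}\label{sec:method}
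\subsection{Background: Score Centering}
An episode starts from a random prompt and has $H$ decisions. After each action, the environment draws the next history from a fixed distribution. The tree of histories is finite, and the terminal reward lies in $[0,1]$. Shorter episodes are padded with decisions that have a single action. The \emph{level} of a history is the number of decisions that remain. For a policy $\nu$, write $V^\nu$, $Q^\nu$ and $J(\nu)$ for its values, action values and expected reward. Stars denote optimal values, and $\nu$ is $\epsilon$-optimal if $J^*-J(\nu)\le\epsilon$. The initial learner satisfies $\pi_0(a\mid h)\ge e^{-\Lambda}$ for some $\Lambda\ge1$.

\textbf{Token-level corrections share one natural gradient.} Give the learner $\pi$ a separate logit vector at each history, and let a sampler $\mu$ with full support generate the data. At a history $h$, put $F_\nu=\operatorname{diag}(\nu)-\nu\nu^\top$ and $q=Q^\mu(h,\cdot)$. Up to the probability of visiting $h$, the expected logit update of SC is $F_\mu q$, and that of token-level IS is $F_\pi q$. Truncated IS with centering agrees with the latter while its cap is inactive. Preconditioning each method by its Fisher matrix gives the same update:
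\begin{equation}\label{eq:sc}
 \pi_{k+1}(a\mid h)\ \propto\ \pi_k(a\mid h)\exp\bigl(\eta_kQ^{\mu_k}(h,a)\bigr).
\end{equation}
We call Equation~\eqref{eq:sc} the SC update, and write $\eta$ when the step is constant. Several steps with one sampler merge into one larger step, so $\eta_k$ is the total step between two refreshes. This model removes sampling noise, representation error and slow learning at rare histories. Mismatch is the only remaining difficulty.

\subsection{Introducing Mismatch to Score Centering}
We call $\mu$ a \emph{$\delta$-accurate} sampler for $\pi$ if
\begin{equation}\label{eq:accurate}
 \sum_a\frac{(\mu(a\mid h)-\pi(a\mid h))^2}{\pi(a\mid h)}\le\delta^2
 \qquad\text{at every history }h.
\end{equation}
Each $\mu_k$ may be any $\delta$-accurate sampler for $\pi_k$. At a fixed history, Equation~\eqref{eq:accurate} gives, for every vector $w$,
\begin{equation}\label{eq:basic}
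 |\ip{\mu-\pi}{w}|\le\delta\sqrt{\Var_\pi w},\qquad
 \ip{\mu}{w}\le\sqrt{(1+\delta^2)\ip{\pi}{w^2}},\qquad
 \KL(\mu\|\pi)\le\delta^2.
\end{equation}
The KL divergence between whole episodes is therefore at most $H\delta^2$. Our lower bounds satisfy the stronger condition $|\mu(a\mid h)/\pi(a\mid h)-1|\le\delta$.

\textbf{The difficulty is that the error changes.} If the sampler adds the same offset to the logits at every refresh, then $\mu_{k+1}\propto\mu_k\exp(\eta_kQ^{\mu_k})$. The sampler then follows on-policy natural gradient exactly. Rounding errors depend on the weights, so they need not have this form.

\section{Analysis of Score Centering under Mismatch}\label{sec:analysis}
\textbf{Persistent mismatch leaves no error floor.} The first result holds in every environment and for every choice of samplers. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Convergence under persistent mismatch]\label{thm:upper}
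Let $0<\delta\le1/5$ and $0<\eta\le1/10$. Run the SC update with arbitrary $\delta$-accurate samplers.
\begin{enumerate}
\item[(a)] If $18H\delta^2\le1$, then $V^{\pi_{k+1}}(h)\ge V^{\pi_k}(h)$ for all $k$ and $h$, and
\[
 J^*-J(\pi_K)\le\frac{2H\Lambda}{\eta K}+2\sqrt{\frac{H}{\eta K}}.
\]
\item[(b)] For every $H$ and $\epsilon>0$, both $\pi_K$ and $\mu_K$ are $\epsilon$-optimal whenever
\[
 K\ge\frac{(15H^2)^3\Lambda}{\eta\,\epsilon^3}
 \exp\!\Bigl(432\,H\delta^2\log\frac1\delta\Bigr).
\]
\end{enumerate}
\end{theorem}

A direct induction over tokens loses a factor $1+O(\delta)$ at each one and gives the exponent $H\delta$. The improvement comes from a feedback between error and progress. Mismatch can change a value only where the action values differ, and the learner improves in exactly those places. Lemma~\ref{lem:dissipation} shows that this progress pays for the squared error over $\Theta(\delta^{-2})$ consecutive tokens. We then lose one polynomial factor for each block of that length.

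\textbf{Deterministic tasks with binary rewards are immune.} In these tasks, an action that rules out success has value zero under every sampler. No mismatch can make it attractive.

\begin{proposition}[Logarithmic cost of mismatch]\label{prop:math}
Suppose transitions after the prompt are deterministic and terminal rewards lie in $\{0,1\}$. For all $\delta,\eta>0$ and $0<\epsilon\le1/2$, both $\pi_K$ and $\mu_K$ are $\epsilon$-optimal whenever $K\ge HM$, where
\[
 M=\Bigl\lceil\frac2\eta\Bigl(\Lambda+\log\frac{(1+\delta^2)H^2}{\epsilon^2}\Bigr)\Bigr\rceil.
\]
\end{proposition}

\section{Identifying Failure Modes under Mismatch}\label{sec:failure}
\subsection{Score Centering Stalls at Long Horizons}
The immunity in Proposition~\ref{prop:math} disappears as soon as rewards can be graded.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
Let $0<\delta\le1/5$, and suppose that
\[
 T=\frac{\delta^2}{8}\exp\!\Bigl(\frac{(H-1)\delta^2}{32}\Bigr)\ge1.
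\]
There are a deterministic environment with two actions and three policies $\mu^0,\mu^1,\mu^2$ with the following property. Start the SC update from the uniform policy, with any steps $\eta_k\in(0,1]$. The samplers $\mu_k\in\{\mu^0,\mu^1,\mu^2\}$ can be chosen so that, for every $K$ with $\sum_{k<K}\eta_k\le T$,
\[
 \max_{h,a}\Bigl|\frac{\mu_K(a\mid h)}{\pi_K(a\mid h)}-1\Bigr|\le0.6\,\delta,\qquad
 J^*-J(\pi_K)\ge\frac16,\qquad J^*-J(\mu_K)\ge\frac16.
\]
If the steps are fixed in advance and the samplers are instead drawn independently and uniformly from the three policies, the conclusion holds with probability at least $1-\sum_k\eta_k^2$.
\end{theorem}

Suppose $H\delta^2\ge C\log(1/\delta)$ for a sufficiently large constant $C$, and fix $\Lambda$ and a step $\eta\le1/10$. Theorems~\ref{thm:upper} and~\ref{thm:lower} then locate the worst-case number of iterations needed for a $1/7$-optimal policy:
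\begin{equation}\label{eq:law}
 \exp\bigl(\Omega(H\delta^2)\bigr)\ \le\ \eta K\ \le\ \exp\bigl(O(H\delta^2\log(1/\delta))\bigr).
\end{equation}
For constant $\delta$, the exponents match up to a constant factor. With an exact sampler, the same problems need only $\eta K=O(H)$.

\textbf{The bad sampler looks benign.} Every token ratio $\pi_k/\mu_k$ lies in $[0.89,1.14]$, so the usual truncation, masking and PPO clipping thresholds never act. The learner's log-odds stay within $\delta/10$ of zero, and the three samplers average to the uniform policy at every history. They can therefore be produced by rounding log-odds to multiples of $\delta/4$ and adding mean-zero noise. The noise is correlated across histories, as noise in shared weights would be. The rewards can be made binary by one coin flip at the end of the episode.

\begin{corollary}[Nonconvergence with discounting]\label{cor:discounted}
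For $0<\delta\le1/5$, there is a discounted MDP with two actions, $O(1/\delta)$ states, $1-\gamma=\Theta(\delta^2)$ and rewards in $[0,1-\gamma]$, in which the conclusions of Theorem~\ref{thm:lower} hold for all $K$.
\end{corollary}

\subsection{Only Very Large Steps Lower the Plateau}
Theorem~\ref{thm:lower} rules out small steps as a remedy. Large steps do help, because the sampler's error is renewed only once per refresh. The next result gives the exact order of the trade-off.

\begin{theorem}[Height of the plateau]\label{thm:plateau}
Use a constant step $\eta>0$.
\begin{enumerate}
\item[(a)] In every environment and for all $\delta$-accurate samplers,
\[
 \frac1K\sum_{k<K}\bigl(J^*-J(\mu_k)\bigr)\le\frac{H(1+\Lambda/\eta)}{K}+\frac{2H^2\delta^2}{\eta}.
\]
\item[(b)] There are universal constants $c,C>0$ such that the following holds for $\delta\le1/5$ and $H\delta^2\ge C\log(1/\delta)$. For some environment with at most two actions, a uniform initial policy and some $\delta$-accurate samplers, the average of $J^*-J(\mu_k)$ over any three consecutive iterations up to $e^{cH\delta^2}$ is at least $c\min\{1,H^2\delta^2/\eta\}$.
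\end{enumerate}
\end{theorem}

In this regime, a step of order $H^2\delta^2/\epsilon$ is thus necessary and sufficient to guarantee a small average error $\epsilon$ before the plateau ends. Such a step is far outside a conventional trust region.

\subsection{A Penalty toward the Sampler Fails Sooner}
With exact fitting and inactive caps, RSC with token weights moves the learner to
\begin{equation}\label{eq:rsc}
 \pi_{k+1}(a\mid h)\ \propto\ \mu_k(a\mid h)\exp\bigl(Q^{\mu_k}(h,a)/\beta\bigr),
\end{equation}
where $\beta$ is the KL coefficient \citep{bai2026}. This differs from Equation~\eqref{eq:sc} only in starting from $\mu_k$ in place of $\pi_k$.

\begin{proposition}[RSC accumulates a fixed error]\label{prop:rsc}
Let $0<\delta\le1/5$, $0<\beta\le1/\delta$ and $m=\lceil\log_2(4/(\beta\delta))\rceil\le H$. Take binary tokens, one correct response and a uniform initial policy. Let the sampler lower the logit of each correct token by $\delta/2$. Then the iterates of Equation~\eqref{eq:rsc} satisfy $J(\pi_k)\le1/4$ for all
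\[
 k<(1+\beta\delta/4)^{\lfloor H/m\rfloor-1}.
\]
\end{proposition}

For example, take $\beta=2$, as in the theorems of \citet{bai2026}, and $\delta=1/(5\sqrt H)$. RSC needs $\exp(\Omega(\sqrt H/\log H))$ refreshes on this task. At the same mismatch, SC with $\eta\le1/10$ improves monotonically and converges in polynomial time on every task.

\section{Conclusion and Future Work}
Token-level corrections remove the exponential variance of importance sampling, but in the worst case an exponential of the same order returns as training time. The tolerable per-token mismatch is $H^{-1/2}$, up to logarithmic factors. Beyond it, convergence in polynomial time requires special task structure or very large steps, and a penalty toward the sampler can make matters worse.

These results concern exact values and unrestricted logits. They do not give sample bounds, and they do not show that any particular number format produces the errors in our construction. Whether the factor $\log(1/\delta)$ in Equation~\eqref{eq:law} can be removed remains open.

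\appendix
\numberwithin{equation}{section}
\section{Convergence and Lower Bounds under Mismatch}\label{app:proofs}
At a fixed history $h$, write $q_k=Q^{\mu_k}(h,\cdot)$, and let $a^*$ be an optimal action. Define
\[
 \sigma_k(h)^2=\Var_{\pi_k(\cdot\mid h)}q_k,\qquad g_k(h)=V^*(h)-V^{\mu_k}(h)\ge0.
\]
If $h'$ denotes the next history, then
\begin{equation}\label{eq:gap}
 g_k(h)=\E[g_k(h')\mid h,a^*]+q_k(a^*)-\ip{\mu_k}{q_k}.
\end{equ}

\subsection{Progress within one block}
Let $\eta\le1/10$. Fix a level $j_0$ and an integer $\ell\ge1$ with $18\ell\delta^2\le1$. The \emph{block} consists of the histories at levels $j_0+1,\dots,j_0+\ell$, and its \emph{boundary} is level $j_0$. Let $f_k$ be the maximum of $g_k$ on the boundary. Let $W_k(h)\in[0,1]$ be the value of following $\pi_k$ from $h$ to the boundary and acting optimally afterward.

The first lemma shows that the increase in $W_k$ controls both the evaluation error and the variance of the action values.

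\begin{lemma}[Progress pays for mismatch]\label{lem:dissipation}
At every history in the block,
\[
 W_{k+1}(h)-W_k(h)\ge\eta\Bigl[\bigl(W_k(h)-V^{\mu_k}(h)\bigr)^2+\tfrac18\sigma_k(h)^2-2f_k^2\Bigr].
\]
\end{lemma}
\begin{proof}
Fix $k$ and drop it from the notation. Write $\pi'=\pi_{k+1}$, $\Delta=W_{k+1}-W_k$ and $x=W_k-V^{\mu}\in[-1,1]$. Put $c_i=2(1+12\delta^2)^{-i}$. Since $(1+12\delta^2)^\ell\le e^{2/3}<2$, we have $1\le c_i\le2$ for $0\le i\le\ell$. We prove by induction on $i$ that
\begin{equation}\label{eq:invariant}
 \Delta(h)\ge\eta\bigl(c_ix(h)^2-2f^2\bigr)\qquad\text{at level }j_0+i,
\end{equation}
with an additional term $\eta\sigma(h)^2/8$ on the right when $i\ge1$. On the boundary, $\Delta=0$ and $0\le x\le f$, so the claim holds for $i=0$.

\textbf{Step 1: bound the effect of one update.} Fix $h$ at level $j_0+i+1$. For $0\le s\le\eta$, let $\pi^s\propto\pi e^{sq}$. For every vector $w$,
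\[
 \ip{\pi'-\pi}{w}=\int_0^\eta\operatorname{Cov}_{\pi^s}(q,w)\,ds.
\]
Since $q\in[0,1]$, the ratio $\pi^s/\pi$ lies in $[e^{-\eta},e^\eta]$. Variances under $\pi^s$ and $\pi$ are within the same factors, so
\begin{equation}\label{eq:tilt}
 \ip{\pi'-\pi}{q}\ge\eta e^{-\eta}\sigma^2,\qquad
 |\ip{\pi'-\pi}{w}|\le\eta e^{\eta}\sigma\sqrt{\Var_\pi w}.
\end{equation}

\textbf{Step 2: apply the induction hypothesis.} Let $y(a)=\E[x(h')\mid h,a]$, with mean $\bar y$ and variance $\xi^2$ under $\pi$. The Bellman equations give
\[
 \Delta(h)=\E_{a\sim\pi'}\E[\Delta(h')\mid h,a]+\ip{\pi'-\pi}{q+y},\qquad
 x(h)=\bar y+\ip{\pi-\mu}{q}.
\]
By Equation~\eqref{eq:invariant} and Jensen's inequality, the first term of $\Delta(h)$ is at least $\eta(c_i\ip{\pi'}{y^2}-2f^2)$. Squaring is $2$-Lipschitz on $[-1,1]$, so $\Var_\pi(y^2)\le4\xi^2$. Applying Equation~\eqref{eq:tilt} to $q$, $y$ and $y^2$ yields
\begin{align*}
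 \Delta(h)/\eta+2f^2
 &\ge c_i(\bar y^2+\xi^2)+e^{-\eta}\sigma^2-e^\eta(1+2c_i\eta)\sigma\xi\\
 &\ge c_i\bar y^2+\xi^2+0.904\,\sigma^2-1.55\,\sigma\xi
 \ \ge\ c_i\bar y^2+0.3\,\sigma^2.
\end{align*}

\textbf{Step 3: absorb the mismatch.} Equation~\eqref{eq:basic} and Cauchy--Schwarz give
\[
 x(h)^2\le(|\bar y|+\delta\sigma)^2\le(1+12\delta^2)(\bar y^2+\sigma^2/12).
\]
Hence $c_{i+1}x(h)^2\le c_i\bar y^2+\sigma^2/6$. Since $0.3>1/6+1/8$, the induction is complete. The lemma follows from $c_{i+1}\ge1$.
\end{proof}

The next lemma converts the variance bound into a bound on cumulative error.

\begin{lemma}[Cumulative error in a block]\label{lem:cumulative}
Put $S=8/\eta+16\sum_{k<K}f_k^2$. In the block and on its boundary,
\[
 \sum_{k<K}g_k(h)\le\sum_{k<K}f_k+\ell\Bigl(\frac\Lambda\eta+\eta S+\delta\sqrt{KS}\Bigr).
\]
\end{lemma}
\begin{proof}
Summing Lemma~\ref{lem:dissipation} gives $\sum_{k<K}\sigma_k(h)^2\le S$ throughout the block. The inequality $e^t\le1+t+t^2$ for $t\le1$ gives
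\[
 \log\frac{\pi_{k+1}(a^*\mid h)}{\pi_k(a^*\mid h)}\ge\eta\bigl(q_k(a^*)-\ip{\pi_k}{q_k}\bigr)-\eta^2\sigma_k^2.
\]
The left side sums to at most $\Lambda$. Also $\ip{\pi_k-\mu_k}{q_k}\le\delta\sigma_k$, so
\[
 \sum_{k<K}\bigl(q_k(a^*)-\ip{\mu_k}{q_k}\bigr)\le\frac\Lambda\eta+\eta S+\delta\sqrt{KS}.
\]
Apply Equation~\eqref{eq:gap} at most $\ell$ times to reach the boundary.
\end{proof}

To use this block as the boundary of the next one, we need a bound at every iteration.

\begin{lemma}[From average error to current error]\label{lem:last}
Suppose $K^{-1}\sum_{k<K}g_k\le\bar g$ in the block and on its boundary. Let $\Gamma(a)=V^*(h)-Q^*(h,a)$ for a history $h$ in the block. For $\nu\in\{\pi_K,\mu_K\}$,
\[
 \ip{\nu}{\Gamma}\le\sqrt{1+\delta^2}\,\Bigl(\bar g+\frac{\Lambda+\sqrt2}{\eta K}\Bigr).
\]
\end{lemma}
\begin{proof}
We have $q_k(a)\le V^*(h)-\Gamma(a)$ and $q_k(a^*)=V^*(h)-\E[g_k(h')\mid h,a^*]$. Therefore
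\[
 \pi_K(a\mid h)\le\frac{\pi_K(a\mid h)}{\pi_K(a^*\mid h)}
 \le\pi_0(a\mid h)\exp\bigl(\Lambda-\eta K(\Gamma(a)-\bar g)\bigr).
\]
Under $\pi_K$, the variable $\Gamma$ is thus stochastically dominated by $\bar g+(\Lambda+X)/(\eta K)$, where $X$ is exponential with mean one. Its $L^2$ norm is at most $\bar g+(\Lambda+\sqrt2)/(\eta K)$. Equation~\eqref{eq:basic} finishes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:math}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: one block.} Under the condition in (a), take $j_0=0$ and $\ell=H$. Then $f_k=0$ and $W_k=V^{\pi_k}$. Lemma~\ref{lem:dissipation} gives monotonicity and
$\sum_k(V^{\pi_k}(h)-V^{\mu_k}(h))^2\le1/\eta$. Combining these facts with Lemma~\ref{lem:cumulative} yields
\[
 K\bigl(J^*-J(\pi_K)\bigr)\le H\Bigl(\frac\Lambda\eta+8+\delta\sqrt{\frac{8K}\eta}\Bigr)+\sqrt{\frac K\eta}.
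\]
Part (a) follows from $8\le\Lambda/\eta$ and $\sqrt8H\delta\le\sqrt H$.

\textbf{Step 2: pass through a block.} Set $\ell=\min\{H,\lfloor1/(18\delta^2)\rfloor\}\ge1$ and $\zeta_k=(\Lambda/(\eta k))^{1/3}$. Suppose that for some $B\ge1$ and all $k\ge1$, both $V^*-V^{\pi_k}$ and $V^*-V^{\mu_k}$ are at most $B\zeta_k$ on the boundary. We show that they are at most $15\ell^2B\zeta_k$ in the block.

Fix $K$ and write $\zeta=\zeta_K$. We may assume $\zeta\le1$, since otherwise the claim is immediate. Using $f_0\le1\le\zeta_1$ and comparing sums with integrals gives
\[
 \frac1K\sum_{k<K}f_k\le\tfrac52B\zeta,\qquad
 \frac1K\sum_{k<K}f_k^2\le\min\{4B^2\zeta^2,\tfrac52B\zeta\}.
\]
It follows that $\eta S/K\le\zeta+4B\zeta$ and $\delta\sqrt{S/K}\le0.6\,\zeta+1.6\,B\zeta$. Since $\Lambda/(\eta K)\le\zeta$, Lemma~\ref{lem:cumulative} allows $\bar g=11\ell B\zeta$. Lemma~\ref{lem:last} then bounds $\ip{\nu}{\Gamma}$ by $14\ell B\zeta$ at every history in the block. The gap $V^*-V^\nu$ equals the expected sum of $\Gamma$ through the block plus the expected gap at the boundary. It is therefore at most $14\ell^2B\zeta+B\zeta\le15\ell^2B\zeta$.

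\textbf{Step 3: combine the blocks.} At level zero, the hypothesis holds with $B=1$. Both reward gaps are thus at most $(15\ell^2)^{\lceil H/\ell\rceil}\zeta_K$. We have $\lceil H/\ell\rceil\le1+36H\delta^2$ and $15\ell^2\le\min\{15H^2,\delta^{-4}\}$. Hence both gaps are at most $15H^2\delta^{-144H\delta^2}\zeta_K$, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:math}]
Call a history or action \emph{live} if it has a successful completion, and \emph{dead} otherwise. We claim that for $k\ge jM$, both $\pi_k$ and $\mu_k$ choose a dead action with probability at most $\epsilon/H$ at every live history of level at most $j$. This is vacuous for $j=0$.

If the claim holds for $j$, each live action at level $j+1$ has value at least $1/2$ under $\mu_k$ for all $k\ge jM$. Dead actions always have value zero, and no value is negative. For $k\ge(j+1)M$, the learner's total probability of dead actions is therefore at most
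\[
 e^{\Lambda-\eta M/2}\le\frac{\epsilon^2}{(1+\delta^2)H^2}.
\]
By Equation~\eqref{eq:basic}, the sampler's probability is at most $\epsilon/H$. This proves the claim, and a union bound over the $H$ decisions finishes the proof.
\end{proof}

\subsection{An amplifier for value fluctuations}\label{app:oscillator}
Both lower bounds for SC use the following environment. Put $\varphi=\delta/4$ and $\lambda=2\tan\varphi$, so that $\delta/2\le\lambda\le0.501\,\delta$. Choose $\alpha_0>0$ and angles $\varphi_1,\dots,\varphi_n\in(0,\varphi]$, and define
\[
 \alpha_j=\alpha_{j-1}(\cos\varphi_j+\tan\varphi\sin\varphi_j),\qquad b=\alpha_0/\lambda.
\]
The state is an angle $\theta$, and the actions are $u\in\{-1,+1\}$. There are $n$ steering decisions, indexed $j=n,\dots,1$ in the order they occur. Decision $j$ pays
\[
 r_j(\theta)=\alpha_{j-1}\tan\varphi\sin\varphi_j\cos3\theta
\]
and moves the angle to $\theta+u\varphi_j$. A final decision pays $ub$. The terminal reward is a constant offset plus the total payoff.

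Since $\tan(\varphi_j/2)\le\frac12\tan\varphi$,
\begin{equation}\label{eq:growth}
 \alpha_j-\alpha_{j-1}=\alpha_{j-1}\sin\varphi_j\bigl(\tan\varphi-\tan(\varphi_j/2)\bigr)
 \ge\tfrac12\alpha_{j-1}\tan\varphi\sin\varphi_j.
\end{equation}
Thus $|r_j|\le2(\alpha_j-\alpha_{j-1})$, and the total payoff has absolute value at most $2\alpha_n+b$.

For a \emph{phase} $p\in\{0,1,2\}$, write $\psi=\theta+2\pi p/3$. The sampler $\mu^p$ has mean action $-\lambda\sin2\psi$ at steering decisions and $\lambda\cos\psi$ at the final decision. Both means average to zero over the three phases.

\begin{lemma}[Amplification with cancelling updates]\label{lem:oscillator}
With $j$ steering decisions left, the expected remaining payoff under $\mu^p$ is $\alpha_j\cos\psi$. Start the SC update from the uniform policy with $\mu_k=\mu^{p_k}$, and put $Z_K=\sum_{k<K}\eta_ke^{2\pi\mathrm i p_k/3}$. Suppose that
\begin{equation}\label{eq:conditions}
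 |Z_K|\,\alpha_{j-1}\sin\varphi_j\le\frac\delta{20}\quad\text{for all }j,\qquad
 \sum_{k<K}\eta_k\le\frac{\delta^2}{40\alpha_0}.
\end{equation}
Then every log-odds of $\pi_K$ has absolute value at most $\delta/10$, and $|\mu^p/\pi_K-1|\le0.6\,\delta$ for every phase.
\end{lemma}
\begin{proof}
\textbf{Step 1: compute the values.} The final decision has value $\lambda b\cos\psi=\alpha_0\cos\psi$. Suppose the formula holds for $j-1$. The expected payoff after decision $j$ is
\[
 \alpha_{j-1}\E\cos(\psi+u\varphi_j)
 =\alpha_{j-1}\bigl(\cos\varphi_j\cos\psi+2\tan\varphi\sin\varphi_j\sin2\psi\sin\psi\bigr).
\]
We have $2\sin2\psi\sin\psi=\cos\psi-\cos3\psi$. Moreover, $\cos3\psi=\cos3\theta$ in all three phases. The last display therefore equals $\alpha_j\cos\psi-r_j(\theta)$. Adding $r_j(\theta)$ proves the formula.

\textbf{Step 2: sum the updates.} At decision $j$, the value of action $+1$ minus that of action $-1$ is $-2\alpha_{j-1}\sin\varphi_j\sin\psi$. The learner's log-odds there are consequently
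\begin{equation}\label{eq:logodds}
 -2\alpha_{j-1}\sin\varphi_j\operatorname{Im}(e^{\mathrm i\theta}Z_K).
\end{equation}
At the final decision they are $2b\sum_{k<K}\eta_k$. Since $b\le2\alpha_0/\delta$, Equation~\eqref{eq:conditions} bounds both by $\delta/10$. Hence $|2\pi_K(u\mid h)-1|\le\delta/20$, while $|2\mu^p(u\mid h)-1|\le0.501\,\delta$. The ratio bound follows.
\end{proof}

\textbf{Choosing the phases.} Suppose all steps are at most $\bar\eta$. At each refresh, choose a phase with the smallest total step so far. The three totals then differ by at most $\bar\eta$. The cube roots of unity sum to zero, so we may subtract the smallest total from all three. This gives $|Z_K|^2=\bar\eta^2(s^2-ss'+s'^2)$ for some $s,s'\in[0,1]$, and hence $|Z_K|\le\bar\eta$. For a constant step, $p_k=k\bmod3$ is such a choice. For independent uniform phases and deterministic steps, $Z_K$ is a martingale. Doob's inequality then gives $\Pr(\sup_K|Z_K|>1)\le\sum_k\eta_k^2$.

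\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:discounted}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: choose the parameters.} Take $n=H-1$, all $\varphi_j=\varphi$, initial angle zero and offset $1/2$. Then $\alpha_{j-1}=\alpha_j\cos\varphi$ and $r_j(\theta)=\alpha_j\sin^2\varphi\cos3\theta$. Normalize by $\alpha_n=1/5$. Since $\cos\varphi\le e^{-\varphi^2/2}$,
\[
 \frac{\delta^2}{40\alpha_0}=\frac{\delta^2}{8\cos^n\varphi}\ge T\ge1.
\]
In particular, $\cos^n\varphi\le0.005$ and $b\le0.01$, so all rewards lie in $[0,1]$. If $|Z_K|\le1$ and $\sum_{k<K}\eta_k\le T$, Equation~\eqref{eq:conditions} holds. This gives the ratio bound for both ways of choosing phases.

\textbf{Step 2: compare the sampler with a good policy.} Alternating the two actions keeps $\theta\in\{0,\varphi\}$. Choosing $+1$ at the final decision then gives a payoff of at least
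\[
 \cos3\varphi\,\sin^2\varphi\sum_{j=1}^n\alpha_j+b
 =\tfrac15\cos3\varphi\,(1+\cos\varphi)(1-\cos^n\varphi)+b\ge0.39+b.
\]
By Lemma~\ref{lem:oscillator}, each sampler has expected payoff at most $0.2$.

\textbf{Step 3: bound the learner.} By Equation~\eqref{eq:logodds}, the learner's mean steering action $\bar u$ satisfies $|\bar u|\le\frac15\sin\varphi$. Put
\[
 \rho=\frac1{1+4\cos^2\varphi}\le0.201,\qquad
 U_j(\theta)=\alpha_j\bigl(\rho\cos3\theta+\tfrac14\bigr)\ge0.
\]
The identity $1-\cos\varphi\cos3\varphi=\sin^2\varphi\,(1+4\cos^2\varphi)$ gives
\[
 r_j(\theta)+\E\,U_{j-1}(\theta+u\varphi)-U_j(\theta)
 =-\alpha_j\Bigl[\rho\,\bar u\cos\varphi\sin3\varphi\sin3\theta+\tfrac14(1-\cos\varphi)\Bigr].
\]
The bracket is nonnegative, because
$\rho|\bar u|\sin3\varphi\le0.121\sin^2\varphi\le0.242\,(1-\cos\varphi)$.
By induction, the learner's expected payoff is at most $U_n(0)+b\le0.1+b$. Both gaps exceed $1/6$.
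\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discounted}]
Decrease $\delta$ by at most a factor of two so that $2\pi/\varphi$ is an integer. The states are the multiples of $\varphi$ modulo $2\pi$, starting at zero, and action $u$ adds $u\varphi$. Set $\gamma=\cos\varphi$ and use the reward
\[
 \tfrac12(1-\gamma)+\tfrac15\sin^2\varphi\cos3\theta\in[0,1-\gamma].
\]
Step 1 of Lemma~\ref{lem:oscillator} shows that $\frac12+\frac15\cos\psi$ solves the Bellman equation of the steering policy $\mu^p$. Equation~\eqref{eq:logodds} holds with $\alpha_{j-1}=\gamma/5$. There is no final decision, so the limit on $\sum_k\eta_k$ disappears. Steps 2 and 3 above apply with $b=0$ and $n=\infty$, with discounting in place of the decay of $\alpha_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plateau}}
\begin{proof}[Proof of part (a)]
At a fixed history, Equation~\eqref{eq:sc} gives, for every distribution $\nu$,
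\begin{equation}\label{eq:threepoint}
 \eta\ip{\nu}{q_k}=\KL(\nu\|\pi_k)-\KL(\nu\|\pi_{k+1})+\log\ip{\pi_k}{e^{\eta q_k}}.
\end{equation}
Put $I_k(h)=\ip{\mu_{k+1}-\mu_k}{q_k}$. Apply Equation~\eqref{eq:threepoint} to both samplers and discard the two nonnegative terms. Equation~\eqref{eq:basic} gives $I_k(h)\ge-2\delta^2/\eta$. The performance difference identity \citep{kakade2002} writes $V^{\mu_{k+1}}(h)-V^{\mu_k}(h)$ as the expected sum of $I_k$ along a continuation from $h$ under $\mu_{k+1}$. Thus
\[
 I_k(h)\le V^{\mu_{k+1}}(h)-V^{\mu_k}(h)+2(H-1)\delta^2/\eta.
\]
Applying Equation~\eqref{eq:threepoint} to $\mu_{k+1}$ and to the point mass at $a^*$ also gives
\[
 \eta\bigl(q_k(a^*)-\ip{\mu_{k+1}}{q_k}\bigr)\le\log\frac{\pi_{k+1}(a^*\mid h)}{\pi_k(a^*\mid h)}+\delta^2.
\]
Combining these bounds and summing over $k$ yields
\[
 \sum_{k<K}\bigl(q_k(a^*)-\ip{\mu_k}{q_k}\bigr)\le\frac\Lambda\eta+1+\frac{2KH\delta^2}\eta.
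\]
Apply Equation~\eqref{eq:gap} at each of the $H$ levels.
\end{proof}

\begin{proof}[Proof of part (b)]
If $\eta\le120$, divide the rewards in Theorem~\ref{thm:lower} by $120$. This has the same effect on the iterates as dividing the step by $120$, and it leaves a gap of $1/720$ for at least $T$ iterations. Now assume $\eta>120$. Set $n=\lfloor H/4\rfloor$ and $p_k=k\bmod3$, and take $C$ large enough that $n\delta^2\ge480$.

\textbf{Step 1: build an amplifier that tolerates large steps.} In Section~\ref{app:oscillator}, choose
\[
 \alpha_0=\frac{(1+\delta^2/40)^{-n}}{4\eta},\qquad
 \sin\varphi_j=\min\Bigl\{\sin\varphi,\frac{\delta}{20\eta\alpha_{j-1}}\Bigr\}.
\]
Since $|Z_K|\le\eta$, Equation~\eqref{eq:conditions} holds for all $K\le\frac{\delta^2}{10}(1+\delta^2/40)^n$. This limit is at least $e^{cH\delta^2}$ when $C$ is large and $c$ is small. Using $\tan\varphi\ge\delta/4$ and $\sin\varphi\ge\delta/5$ in Equation~\eqref{eq:growth} gives
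\[
 \alpha_j-\alpha_{j-1}\ge\frac{\delta^2}{40}\min\Bigl\{\alpha_{j-1},\frac1{4\eta}\Bigr\}.
\]
Hence $\alpha_n\ge1/(4\eta)$ and $\alpha_{2n}\ge n\delta^2/(160\eta)$. Stop adding steering decisions when the amplitude first reaches $\min\{n\delta^2/(160\eta),1/40\}$, and call the resulting amplitude $\alpha$. Each decision multiplies the amplitude by at most $1/\cos\varphi<1.01$. We therefore have $3/\eta\le\alpha\le0.026$. Also $b\le\delta/(20\eta)\le\alpha$, so all payoffs lie in $[-3\alpha,3\alpha]$.

\textbf{Step 2: feed the fluctuation into a chain.} Node $0$ is terminal with reward $3/4$. Suppose the sampler's value at node $i-1$ is $x_p$ in phase $p$, with mean $\bar x_{i-1}$ over the phases. At node $i$, one action continues to node $i-1$. The other enters a copy of the amplifier with offset $\bar x_{i-1}$ and initial angle $\theta\in\{0,\pi\}$. At chain nodes, the sampler equals the learner. The difference between the two action values is
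\[
 d_p=x_p-\bar x_{i-1}-\alpha\cos(\theta+2\pi p/3).
\]
Choose $\theta$ so that $|d_0|\ge\alpha$. Since $d_0+d_1+d_2=0$, the policy and value at node $i$ have period three.

At this node, Equation~\eqref{eq:threepoint} gives, for either action $a$,
\[
 \eta\ip{\pi_k}{q_k}=\eta q_k(a)-\log\frac{\pi_{k+1}(a)}{\pi_k(a)}-\KL(\pi_k\|\pi_{k+1}).
\]
The logarithms cancel over one period. Because $\pi_0$ is uniform and $\eta\alpha\ge3$,
\[
 3\eta(\bar x_{i-1}-\bar x_i)\ge\KL(\pi_0\|\pi_1)=\log\cosh(\eta d_0/2)\ge\frac{\eta\alpha}2-\log2\ge\frac{\eta\alpha}4.
\]
Each node thus lowers the mean value by at least $\alpha/12$.

\textbf{Step 3: stop the chain.} Stop at $i=n$ or at the first $i$ with $\bar x_i\le5/8$, and start the episode at that node. All offsets lie in $[5/8,3/4]$, so all rewards lie in $[0,1]$. The depth is at most $3n+1\le H$. Always continuing earns $3/4$, so the mean gap is at least $\min\{1/8,n\alpha/12\}\ge c\min\{1,H^2\delta^2/\eta\}$.
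\end{proof}

\subsection{Proof of Proposition~\ref{prop:rsc}}
\begin{proof}
The token ratios lie in $[e^{-\delta/2},e^{\delta/2}]$, so the sampler is $\delta$-accurate. Let $z_{t,k}$ be the learner's log-odds of the correct token at position $t$ after a correct prefix. Let $v_{t,k}$ be the probability that the sampler gets all later tokens right. Equation~\eqref{eq:rsc} becomes
\[
 z_{t,k+1}=z_{t,k}-\delta/2+v_{t,k}/\beta,\qquad z_{t,0}=0.
\]
Form $\lfloor H/m\rfloor$ groups of $m$ consecutive positions, numbered from the end of the response. Let $T_i\in[1,\infty]$ be the first iteration at which some log-odds in group $i$ are positive.

Before iteration $T_i$, both the learner and the sampler pass group $i$ with probability at most $2^{-m}\le\beta\delta/4\le1/4$. During that time, all log-odds at earlier positions fall by at least $\delta/4$ per iteration. At iteration $T_i$, those in group $i+1$ are therefore at most $-\delta T_i/4$. They rise by at most $1/\beta$ per iteration, so $T_{i+1}\ge(1+\beta\delta/4)T_i$. Applying this inequality repeatedly, and using the bound on the probability of passing the highest-numbered group, proves the claim.
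\end{proof}

\end{document}
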